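# Minimax sample sizes for causal structure learning in weakly coupled logistic DAGs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deng, Lee and Aragam proved that penalized likelihood identifies a sparsest logistic DAG on $p$ nodes from roughly $p^4/\tau^2$ observations. Here $\tau$ is the minimal signal, and incompatible orders must be separated by a fixed likelihood gap $g$. We determine how far this can be improved, up to one factor of $\log p$, for logistic DAGs whose weight matrices have absolute row and column sums below a small constant. This class satisfies their regularity conditions. For large $p$, and for $g$ and $\tau$ below fixed constants, finding a compatible order takes $p^{3/2}/g$ observations when no minimal signal is assumed. Unpenalized maximum likelihood attains this rate. Finding a sparsest graph takes $p\sqrt{\min(p,1/\tau)}/g+\tau^{-2}\log p$ observations. The lower bounds embed an error-correcting code in the equivalence class of one logistic DAG. The upper bounds use a Wilks expansion that holds over all orders at once, and their estimators search over orders exhaustively.

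**Keywords:** causal discovery; logistic DAGs; minimax lower bounds; Wilks phenomenon; error-correcting codes

## 1 Introduction

A logistic DAG usually stops being logistic when its variables are reordered, so the likelihood carries information about the causal order. Deng, Lee and Aragam (2026) measure this information by the Kullback–Leibler gap between compatible and incompatible orders. For a fixed gap, their Theorem 2 shows that every global minimizer of a penalized likelihood has the order of a sparsest representation and nearly its coefficients. In the logistic case it requires $n\gtrsim p^4\log(np)/\tau^2$.

Two guesses for the right dependence on $p$ suggest themselves. If the gap could be tested locally, about $\log p$ samples would suffice. If every coefficient had to be estimated to within the gap, about $p^2$ would be needed. We show that, without a minimal signal, the exponent of $p$ for weakly coupled models is $3/2$.

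**Overview.** We construct a distribution with one DAG representation for each word of a linear-distance code. A small perturbation at each of $\Theta(p)$ nodes leaves only one representation. Every other codeword then misfits at $\Theta(p)$ nodes, so a divergence of $g/p$ per node produces a gap of order $g$. Spreading each perturbation over $k$ edges with random signs hides it until $n\gtrsim\sqrt k\,p/g$.

Conversely, a regression on $k$ parents overfits the log-likelihood by about $k/2$, with fluctuations of order $\sqrt k$. The first quantity is known and can be subtracted. Only the fluctuations compete with the gap.

**Contributions.** For weakly coupled logistic DAGs:

(a) We verify the regularity conditions of Deng, Lee and Aragam for all $p!$ orders (Proposition 1).

(b) We construct equivalence classes with exponentially many mutually distant members and a constant gap (Theorem 1).

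(c) We find the minimax sample sizes for order selection and graph recovery within a factor $\log p$, for $g$ and $\tau$ below fixed constants (Theorems 2 and 3).

The lower bounds also hold over any larger class, including the one defined by their regularity conditions.

**Notation.** Put $A(t)=\log(1+e^t)$ and $\sigma=A'$. The letters $c,C$ denote positive absolute constants that may change between occurrences. The Euclidean norm is $\|\cdot\|$. For a function on $\{0,1\}^p$, $\partial_l$ is the difference in coordinate $l$. For a function on $\mathbb R$, $\Delta_bF(t)=F(t+b)-F(t)$.

### 1.1 Related work

**Sample complexity of DAG learning.** Höffgen (1993) and Friedman and Yakhini (1996) bound the cost of learning a network in Kullback–Leibler divergence. Ghoshal and Honorio (2017) prove structure-recovery lower bounds that are linear in $p$ for dense networks, including logistic ones, without imposing a gap between orders. Sharp rates are known for equal-variance Gaussian models (Gao, Tai and Aragam, 2022). Estimating the order by unpenalized likelihood, separately from the edges, is an idea of Bühlmann, Peters and Ernest (2014).

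**Likelihood ratios in growing dimension.** Portnoy (1988) proved a Wilks theorem for one correctly specified $k$-dimensional exponential family when $k^{3/2}/n\to0$. Sur, Chen and Candès (2019) show that the classical limit fails in logistic regression when $k\asymp n$. Chardon, Pathak and Zhivotovskiy (2026) give nonasymptotic bounds for logistic likelihood ratios. Our problem requires centred bounds for $p!$ models, many of them misspecified.

**Ingredients of the construction.** We use the codes of Gallager (1963). Having one node for each satisfying assignment of a parity check follows Cai, Fürer and Immerman (1992). Cancelling dependence in a posterior is the idea behind complementary priors (Hinton, Osindero and Teh, 2006). The random-sign mixture is standard in minimax testing (Ingster and Suslina, 2003).

## 2 Model assumptions and identifiability

### 2.1 Model

A matrix $B\in\mathbb R^{p\times p}$ with acyclic support defines a law on $\{0,1\}^p$:
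$$
P_B(x)=\prod_j\exp\{x_j\,x^\top B_{\cdot j}-A(x^\top B_{\cdot j})\}.
$$
A law $P$ is *weakly coupled* if $P=P_B$ for some $B$ whose rows and columns all have $\ell_1$ norm at most $\omega$. Throughout, $\omega\le1/100$ is a fixed, sufficiently small absolute constant. Degrees are unrestricted.

### 2.2 Equivalence classes and the gap

A *representation* of $P$ is any $B$ with $P_B=P$. Write $B\sim\pi$ if $\pi$ is a topological order of $B$. An order is *compatible* if some representation follows it. That representation is unique because $P$ has full support. As in Deng, Lee and Aragam (2026), set
$$
g(P)=\min_{\pi\text{ incompatible}}\ \inf_{B\sim\pi}\mathrm{KL}(P\|P_B),
$$
and let $\tau(P)$ be the smallest nonzero absolute weight in any representation. Empty minima are $+\infty$. Let $\mathcal P(p,g,\tau)$ consist of the weakly coupled laws on $p$ nodes with $g(P)\ge g$ and $\tau(P)\ge\tau$.

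### 2.3 Identifiability over orders

For $j\notin S$, let $\tilde b_{j,S}$ minimize $\mathbb E[A(b^\top X_S)-X_jb^\top X_S]$.

**Proposition 1 (Regularity).** *If $P$ is weakly coupled, then $I/6\preceq\operatorname{Cov}(X)\preceq I/3$. Every $\tilde b_{j,S}$ exists, is unique, and has $\ell_1$ norm at most $1$.*

Hence conditions (A1)(a) and (A2)(a) of Deng, Lee and Aragam hold with $C_{\max}=C_{\rm reg}=1$, $C_\eta=2$ and $\kappa=0.03$. These conditions still permit very large equivalence classes.

**Theorem 1 (A code in an equivalence class).** *For all large $p$, some law in $\mathcal P(p,c,c)$ has at least $2^{cp}$ representations, and any two of its representations differ in at least $cp$ directed edges.*

## 3 Estimation

Given an order $\pi$, let $S_j$ be the set of predecessors of node $j$. A system $T$ of sets $T_j\subseteq S_j$ is *$k$-admissible* if $\min(|S_j|,k)\le|T_j|\le2k$ and every node belongs to at most $2k$ of the sets. For i.i.d. observations $X^1,\dots,X^n$, define
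$$
\operatorname{score}(\pi,T)=\sum_j\Big\{\sup_b\sum_{i=1}^n\big[X^i_j\,b^\top X^i_{T_j}-A(b^\top X^i_{T_j})\big]-\frac{|T_j|}2\Big\}.
$$
When $T_j=S_j$, the total correction is the same for all orders. Maximizing the score is then the program of Deng, Lee and Aragam with its penalty set to zero.

For graph recovery we add a screening step. Let $r$ be the constant of Lemma 3 below, and let $C_H$ be a large absolute constant.

**Algorithm 1.** Set $k=\min(p,\lceil1/\tau\rceil)$ and $H=C_Hp\sqrt k\log p$. Split the sample in half.

1. On the first half, for each $(j,S)$, let $\hat b_{j,S}$ minimize the sup norm of the empirical logistic gradient over $\|b\|_1\le r$.
2. For each $\pi$, form $\hat G_\pi$ from the entries of $\hat b_{j,S_j}$ of magnitude at least $\tau/2$. Discard $\pi$ if an in-degree or out-degree exceeds $k$.
3. Let $T_j$ consist of the parents of $j$ in $\hat G_\pi$ and its last $\min(|S_j|,k)$ predecessors. This system is $k$-admissible. Score it on the second half.
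4. Among the orders scoring within $2H$ of the best, return a graph $\hat G_\pi$ with fewest edges.

## 4 Statistical guarantees

### 4.1 Main results

Let $n_{\rm ord}(p,g)$ be the least sample size at which some estimator returns a compatible order with probability at least $2/3$, for every $P\in\mathcal P(p,g,0)$. Define $n_{\rm dag}(p,g,\tau)$ likewise over $\mathcal P(p,g,\tau)$, with the requirement that the output be the graph of a representation with fewest edges. Below, $p_0,g_0,\tau_0$ are positive absolute constants.

**Theorem 2 (Order selection).** *For $p\ge p_0$ and $0<g\le g_0$,*
$$
c\,\frac{p^{3/2}}g\le n_{\rm ord}(p,g)\le C\,\frac{p^{3/2}\log p}g .
$$
*The upper bound is attained by any topological order of any global maximizer of the unpenalized likelihood.*

**Theorem 3 (Graph recovery).** *For $p\ge p_0$, $0<g\le g_0$ and $0<\tau\le\tau_0$, put $k=\min(p,\lceil1/\tau\rceil)$. Then*
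$$
c\Big(\frac{p\sqrt k}g+\frac{\log p}{\tau^2}\Big)\le n_{\rm dag}(p,g,\tau)\le C\Big(\frac{p\sqrt k\log p}g+\frac{\log p}{\tau^2}\Big).
$$
*Algorithm 1 attains the upper bound.*

Both lower bounds use only laws with exactly one representation. The term $p\sqrt k/g$ is necessary even for finding a compatible order.

To compare with the earlier requirement, fix $g$ and take $\tau\asymp p^{-a}$ with $0\le a\le1$. Up to logarithms, the sample size $p^{4+2a}$ can be lowered on this class to
$$
p^{\max(1+a/2,\;2a)}
$$
and no further. For $a<2/3$, ordering the variables is polynomially harder than detecting the weakest edge.

### 4.2 Proof outline

The upper bounds rest on the following lemma. Call $(\pi,T)$ *exact* if $P$ has a representation in which each $j$ has all its parents in $T_j$. Put $L_0=\sum_i\log P(X^i)$.

**Lemma 1 (Uniform Wilks bound).** *Let $p\ge p_0$, $0<g\le1$, $1\le k\le p$ and $P\in\mathcal P(p,g,0)$. Fix at most one $k$-admissible system for each order. Let $H=C_Hp\sqrt k\log p$ and $n\ge Cp\sqrt k\log p/g$.*

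*(a) With probability at least $1-1/p$, all suprema in these scores are attained, every exact pair has score at most $L_0+H$, and every pair with an incompatible order has score below $L_0-3H$.*

*(b) Each fixed exact pair has score at least $L_0-H$ with probability at least $9/10$.*

Appendix A derives the consequences of weak coupling. Appendix B proves Lemma 1 by revealing the data one column at a time, then deduces the upper bounds. Appendix C proves Theorem 1 and the lower bounds.

## 5 Discussion

The exponent $3/2$ has two sources. A factor $p$ arises because a gap can be spread over linearly many nodes. A factor $\sqrt p$ is the cost of detecting a perturbation of unknown direction at each node.

A factor $\log p$ remains between our bounds. We have not shown that the upper bounds hold under the regularity conditions of Deng, Lee and Aragam alone, without weak coupling. Like theirs, our guarantees concern global optima and give no efficient algorithm.

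## Appendix A. Consequences of weak coupling

Constants in Appendices A and B are uniform over $\omega\le1/100$. We reduce $\omega$ finitely many times in terms of them. Auxiliary letters are local to each proof or construction.

Write $\operatorname{osc}_lf=\|\partial_lf\|_\infty$ and $|f|_*=\|f\|_\infty+\sum_l\operatorname{osc}_lf$. This norm is submultiplicative. Let $\lambda_{j,S}$ be the logit of $P(X_j=1\mid X_S)$. Given all other variables, this logit equals
$$
x^\top B_{\cdot j}+\sum_l\big[B_{jl}x_l-\partial_jA(x^\top B_{\cdot l})\big].
$$
It is bounded by $2\omega$ in absolute value, and by averaging the same holds for every $\lambda_{j,S}$. The Dobrushin matrix of $P$ is therefore bounded entrywise by
$$
\Gamma=\tfrac14\big(|B|+|B|^\top+\tfrac14|B||B|^\top\big),
$$
which is symmetric with row sums at most $\omega$. Put $D=(I-\Gamma)^{-1}$. We use four standard results:

- **Comparison** (Georgii, 2011, Theorem 8.20): $\operatorname{osc}_lP(X_j=1\mid X_S)\le(D-I)_{lj}$.
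- **Covariance** (Föllmer, 1982): $|\operatorname{Cov}(f,h)|\le\frac14\sum_{j,l}\operatorname{osc}_jf\,D_{jl}\operatorname{osc}_lh$.
- **Concentration** (Külske, 2003): $P(|f-\mathbb Ef|\ge t)\le2\exp\{-ct^2/\sum_l(\operatorname{osc}_lf)^2\}$.
- **Poincaré inequality** (Wu, 2006, Theorem 2.1): $(1-\omega)\operatorname{Var}f\le\sum_l\mathbb E\operatorname{Var}(f\mid X_{-l})$.

Comparison gives
$$
\operatorname{osc}_l\lambda_{j,S}\le5(D-I)_{lj},\qquad|\lambda_{j,S}|_*\le12\omega. \tag{1}
$$
In particular, every representation has absolute row and column sums at most $10\omega$.

The matrix $\Sigma=\operatorname{Cov}(X)$ has diagonal entries in $[1/5,1/4]$ and absolute off-diagonal row sums at most $\omega/2$. Thus $I/6\preceq\Sigma\preceq I/3$. Together with concentration, this yields
$$
\|v^\top X\|_{\psi_2}\le C\|v^\top X\|_{L^2}\quad\text{for all }v. \tag{2}
$$

Let $M_T=\mathbb EX_TX_T^\top$, and let $b_T[f]=M_T^{-1}\mathbb E[X_Tf]$ be the least squares coefficients of $f$ on $X_T$.

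**Lemma 2.** *We have $\|M_T^{-1}\|_{1\to1}\le C$. There is a nonnegative matrix $U$, independent of $T$ and with row and column sums at most $C$, such that*
$$
|b_T[f]_l|\le(U\operatorname{osc}f)_l+C|f|_*/|T|\qquad(l\in T).
$$
*In particular, $\|b_T[f]\|_1\le C|f|_*$.*

*Proof.* Expanding around the diagonal gives $|\Sigma_T^{-1}|\le Q:=5\sum_{t\ge0}\{5(D-I)/4\}^t$ entrywise. Put $\mu=\mathbb EX_T$, $z=\Sigma_T^{-1}\mu$ and $\gamma=\operatorname{Cov}(X_T,f)$. Then $\|z\|_\infty\le C$ and $\mu^\top z\ge|T|/2$. The Sherman–Morrison formula gives
$$
M_T^{-1}=\Sigma_T^{-1}-\frac{zz^\top}{1+\mu^\top z},\qquad b_T[f]=\Sigma_T^{-1}\gamma+z\,\frac{\mathbb Ef-z^\top\gamma}{1+\mu^\top z}.
$$
Since $|\gamma|\le D\operatorname{osc}f/4$, the claims hold with $U=QD/4$. ∎

**Lemma 3.** *There is an absolute $r\in(0,1]$ such that $\tilde b_{j,S}$ exists uniquely and has $\ell_1$ norm at most $r$. For every $\|b\|_1\le r$,*
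$$
\|b-\tilde b_{j,S}\|_\infty\le C\big\|\mathbb E[X_S\{\sigma(b^\top X_S)-X_j\}]\big\|_\infty .
$$

*Proof.* Let $R(t)=\sigma(t)-1/2-t/4$. On the $\ell_1$ ball of radius $r$, the continuous map
$$
b\mapsto4\,b_S\big[\sigma(\lambda_{j,S})-\tfrac12-R(b^\top X_S)\big]
$$
has $\ell_1$ norm at most $C(\omega+r^3)$, by (1) and Lemma 2. For small $r$ and then small $\omega$, it maps the ball into itself. A Brouwer fixed point solves the score equation, so it is the unique minimizer $\tilde b$ of the strictly convex risk.

Next write $\sigma(b^\top X_S)-\sigma(\tilde b^\top X_S)=\frac14(1-\phi)(b-\tilde b)^\top X_S$, where $|\phi|_*\le Cr^2$. The gradient at $b$ equals $J(b-\tilde b)$ with $J=\frac14\mathbb E[(1-\phi)X_SX_S^\top]$. The operator $I-4M_S^{-1}J$ sends $v$ to $b_S[\phi\,v^\top X_S]$, so its $\ell_1$ norm is at most $Cr^2\le1/2$. Hence $\|J^{-1}\|_{1\to1}\le C$. By symmetry, $\|J^{-1}\|_{\infty\to\infty}\le C$. ∎

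This completes the proof of Proposition 1.

## Appendix B. Upper bounds

### B.1 One regression with fixed design

Let $V\subseteq\mathbb R^n$ be a subspace of dimension $d\le2k$. Let $y_i$ be independent Bernoulli variables with logits $\lambda_i\in[-1,1]$. Put $e=y-\sigma(\lambda)$, let $e_V$ be its orthogonal projection on $V$, and define
$$
Z=\sup_{\eta\in V}\sum_i\big[y_i(\eta_i-\lambda_i)-A(\eta_i)+A(\lambda_i)\big].
$$
Suppose that, for an absolute $c_1>0$,
$$
\|u\|_\infty^2\le24k\|u\|^2/n,\qquad\|u\|_1\ge c_1\sqrt n\,\|u\|\qquad(u\in V). \tag{3}
$$
Suppose also that $m\in\lambda+V$, that $\mu\in[0,1]$, and that some $\tilde m\perp V$ satisfies
$$
\|\tilde m-m\|_\infty\le(\|m\|/\sqrt n+\mu)/8. \tag{4}
$$

**Lemma 4.** *There are absolute $c_*,\vartheta>0$ such that, if $\|m\|_\infty\le c_*$, $n\ge Ck^{3/2}$ and $s=c/\sqrt k$, then*
$$
\mathbb E\Big[\exp\Big\{s\Big(Z-\frac d2+\frac\vartheta2\|m\|^2-\frac\vartheta8n\mu^2\Big)\Big\}\mathbf 1\{\|e_V\|\le c_*\sqrt n\}\Big]\le C .
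$$
*On the event in the indicator, the supremum defining $Z$ is attained. If $m=0$, then also $\mathbb E(d/2-Z)_+\le C\sqrt k$.*

*Proof.* Put $\psi_i(t)=A(\lambda_i+t)-A(\lambda_i)-\sigma(\lambda_i)t$ and $\Psi(v)=\sum_i\psi_i(v_i)$. Then
$$
Z=\sup_{u\in V}F(u),\qquad F(u)=e^\top(u-m)-\Psi(u-m).
$$
Let $W=\operatorname{diag}(\sigma'(\lambda_i))$, and let $\Pi$ project orthogonally on $W^{1/2}V$. Put $z=W^{-1/2}e$ and $x=\Pi z$. The $z_i$ are independent, bounded and centred, with variance one. By (3), $\Pi_{ii}\le Ck/n$.

*Step 1: moments.* Hoeffding's inequality gives $\mathbb E|x_i|^q\le C(k/n)^{q/2}$ for $q\le8$. Also $\mathbb E\|x\|^2=d$ and $\operatorname{Var}\|x\|^2\le Ck$.

For bounded deterministic $c_i$, the cubic $\sum_ic_ix_i^3$ has mean at most $C\sum_{i,l}|\Pi_{il}|^3\le Ck^2/n$ in absolute value. Resampling $z_l$ changes it by a bounded multiple of $\sum_i\Pi_{il}c_ix_i^2$, plus a remainder of $L^2$ norm at most $C\Pi_{ll}\sqrt{k/n}$. Since $\Pi$ is a contraction, the Efron–Stein inequality bounds its variance by $Ck^2/n$. Therefore
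$$
\mathbb E\Big[\big|\|x\|^2-d\big|+\Big|\sum_ic_ix_i^3\Big|+\sum_ix_i^4\Big]\le C\sqrt k,\qquad\Pr\big(\|x\|_\infty>\tfrac1{10}\big)\le\frac{Ck^4}{n^3}\le\frac1{10}. \tag{5}
$$
If $m=0$, Taylor's formula gives $Z\ge F(W^{-1/2}x)\ge\|x\|^2/2-\sum_ic_ix_i^3-C\sum_ix_i^4$. The last assertion follows from (5).

*Step 2: a median bound by duality.* Put $\hat e=W^{1/2}x$, so that $e-\hat e\perp V$. For $u\in V$,
$$
e^\top(u-m)=(\hat e-\vartheta\tilde m)^\top(u-m)-(e-\hat e)^\top m-\vartheta\tilde m^\top m .
$$
Apply Fenchel's inequality to the first term. On $[-1/5,1/5]$, the conjugate $\psi_i^*$ has bounded derivatives up to order four, and $\psi_i^*(t)=t^2/(2W_{ii})+O(t^3)$. In the expansion of $\sum_i\psi_i^*(\hat e_i-\vartheta\tilde m_i)$, the cross term $\tilde m^\top W^{-1}\hat e$ vanishes because $W^{-1}\hat e\in V$. So for small $\vartheta$ and $\|x\|_\infty\le1/10$,
$$
Z\le\tfrac12\|x\|^2+\sum_ic_ix_i^3+C\sum_ix_i^4+C\vartheta^2\|\tilde m\|^2-\vartheta\tilde m^\top m-(e-\hat e)^\top m .
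$$
Condition (4) gives
$$
\tilde m^\top m\ge\tfrac{13}{16}\|m\|^2-\tfrac1{16}n\mu^2,\qquad\|\tilde m\|^2\le3(\|m\|^2+n\mu^2).
$$
The variable $(e-\hat e)^\top m$ is centred with variance at most $\|m\|^2/4$. Fix $\vartheta$ small and use $C\|m\|\le\vartheta\|m\|^2/8+C'$. Then (5) and Markov's inequality give $\Pr(Z\le M)\ge1/2$, where
$$
M=\frac d2+C\sqrt k-\frac{5\vartheta}8\|m\|^2+\frac\vartheta8n\mu^2 .
$$

*Step 3: localization.* Suppose $\|e_V\|\le c_*\sqrt n$, and put $R=\|e_V\|+\|m\|\le2c_*\sqrt n$. We have $c(\sqrt{1+t^2}-1)\le\psi_i(t)\le t^2/8$.

Take $u\in V$ with $\|u\|=C_2R$, where $C_2\ge2/c_1$. By (3), $\|u-m\|_1\ge c_1C_2R\sqrt n/2$. If $C_2c_*\le1$, Jensen's inequality gives $\Psi(u-m)\ge cC_2^2R^2$. Hence
$$
F(u)-F(0)\le(C_2+\tfrac18-cC_2^2)R^2 .
$$
Choose $C_2$ large and then $c_*$ small. By concavity, $F$ has a maximizer $\hat u$ with $\|\hat u-m\|\le CR$. If $R=0$, take $\hat u=0$.

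*Step 4: concentration.* Define the convex distance
$$
\varrho(y)=\sup_{\|\alpha\|\le1}\ \min_{y':Z(y')\le M}\ \sum_i|\alpha_i|\mathbf 1\{y_i\ne y_i'\}.
$$
Talagrand's (1995) inequality states that $\mathbb Ee^{\varrho^2/4}\le1/\Pr(Z\le M)\le2$. Using $\hat u$ as a candidate for each $y'$ gives $Z\le M+CR\varrho$ on the event of Step 3. Thus
$$
s(Z-M)\le\varrho^2/8+Cs^2(\|e_V\|^2+\|m\|^2).
$$
For small $c$, the term $Cs^2\|m\|^2$ is at most $s\vartheta\|m\|^2/8$. Gaussian linearization and Hoeffding's lemma give
$$
\mathbb Ee^{t\|e_V\|^2}\le(1-t/2)^{-d/2}\qquad(0\le t\le1). \tag{6}
$$
Since $s^2d\le C$, the Cauchy–Schwarz inequality finishes the proof. ∎

### B.2 The random design

For $T\subseteq S$ and $j\notin S$, define the residual
$$
m=\lambda_{j,S}-X_T^\top b_T[\lambda_{j,S}],\qquad\mu^2=\mathbb Em^2 .
$$
By (1) and Lemma 2, $\|m\|_\infty\le C\omega$, which is at most $c_*$ for small $\omega$. We also write $m$ for its vector of sample values. Let $V$ be the span of the data columns indexed by $T$.

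**Lemma 5.** *If $|T|\le2k$ and $n\ge Cp$, then with probability at least $1-e^{-cn}$ we have $\dim V=|T|$, and (3) and (4) hold. This event depends only on the data columns in $S$.*

*Proof.* We use a standard consequence of Bernstein's inequality and a net argument. Let $Y$ be a sub-Gaussian vector of dimension at most $p$, fix $\delta>0$, and let $n\ge C_\delta p$. With probability $1-e^{-c_\delta n}$, the empirical means of $v^\top Y$, $|v^\top Y|$ and $(v^\top Y)^2$ are within $\delta$ of their expectations for all unit $v$.

By (2), this applies to $Y=M_T^{-1/2}X_T$, and $\mathbb E|v^\top Y|\ge c$ by Hölder's inequality. Since $\|Y\|^2\le6|T|$, we obtain the dimension claim and (3).

If $\mu=0$, take $\tilde m=0$. Otherwise let $E=\{|m|>L\mu\}$ for a large constant $L$. Then $P(E)\le L^{-2}$, so $\mathbb E[(v^\top Y)^2\mathbf 1_E]\le C/L$. Because $\mathbb E[mY]=0$,
$$
|\mathbb E[m\mathbf 1_{E^c}v^\top Y]|=|\mathbb E[m\mathbf 1_Ev^\top Y]|\le C\mu/\sqrt L .
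$$
Apply the uniform bound with $\delta=L^{-2}$ to $Y\mathbf 1_E$ and to $Ym\mathbf 1_{E^c}/(L\mu)$. Use Cauchy–Schwarz on the observations in $E$. This gives
$$
|m^\top u|\le CL^{-1/2}(\|m\|/\sqrt n+\mu)\,\|u\|_1\qquad(u\in V).
$$
For large $L$, the Hahn–Banach theorem represents $u\mapsto m^\top u$ on $V$ by a vector of sup norm at most $(\|m\|/\sqrt n+\mu)/8$. Subtracting that vector from $m$ gives $\tilde m$. ∎

### B.3 Proof of Lemma 1

Fix an admissible pair $(\pi,T)$, with residuals $m_j$ and likelihood ratios $Z_j$. Then
$$
\operatorname{score}(\pi,T)-L_0=\sum_j(Z_j-|T_j|/2).
$$
Put $K=\sum_jm_j^2$ and $\bar K=\mathbb EK$. For an exact pair, $K=0$. Bernoulli laws whose logits differ by $t$ have divergence at most $t^2/8$. By the chain rule, an incompatible order therefore has $\bar K\ge8g$.

We first show that $K$ is not concentrated on rare observations. Let $O_{lj}=\operatorname{osc}_lm_j$. By (1) and Lemma 2,
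$$
O_{lj}\le5[(I+U)(D-I)]_{lj}+C\,\mathbf 1\{l\in T_j\}/|T_j| .
$$
The column sums of $O$ are at most $C$. By admissibility, its row sums are at most $C\log(ek)$. Hence $\|O\|_{\rm op}^2\le C\log(ek)$.

Let $x^{(l)}$ be $x$ with coordinate $l$ flipped. Then
$$
|\partial_lK(x)|\le\sum_jO_{lj}\big(|m_j(x)|+|m_j(x^{(l)})|\big).
$$
A flip changes probabilities by a factor at most $e^{2\omega}$, so the Poincaré inequality gives $\operatorname{Var}K\le C\bar K\log(ek)$. For an incompatible order, the lower-tail bound for nonnegative variables now yields
$$
\Pr\Big(\sum_iK(X^i)\le\frac{n\bar K}2\Big)\le\exp\Big(-\frac{n\bar K^2}{8\mathbb EK^2}\Big)\le\exp\Big(-\frac{cng}{\log(ek)}\Big). \tag{7}
$$

Next reveal the data columns in the order $\pi$. Given its predecessors, column $j$ has independent Bernoulli entries with logits $\lambda_{j,S_j}$. Lemma 4 applies conditionally on the event of Lemma 5. That event, or the event in the indicator of Lemma 4, fails with probability at most $2e^{-cn}$, using (6).

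Multiply the conditional bounds and apply Markov's inequality. Except with probability $C^pe^{-sH}+2pe^{-cn}$,
$$
\operatorname{score}(\pi,T)-L_0\le H-\frac\vartheta2\sum_iK(X^i)+\frac\vartheta8n\bar K .
$$
The right side equals $H$ for exact pairs. For incompatible orders, outside the event in (7), it is at most $H-\vartheta ng<-3H$. With large enough constants the total failure probability is at most $p^{-2p}$. A union bound over orders proves (a).

Part (b) follows from the last assertion of Lemma 4, Lemma 5 and Markov's inequality. ∎

### B.4 The upper bounds in Theorems 2 and 3

For Theorem 2, apply Lemma 1 with $k=p$ and $T_j=S_j$. With probability at least $2/3$, maximizers exist and one compatible order beats every incompatible order.

For Theorem 3, let $\mathbb E_n$ average over the first half of the sample. Symmetrization, contraction and bounded differences give, with probability at least $1-1/p$,
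$$
\max_{j,l}\sup_{\|b\|_1\le r}\big|(\mathbb E_n-\mathbb E)[X_l\{\sigma(b^\top X)-X_j\}]\big|\le C\sqrt{\log p/n}.
$$
Since $\tilde b_{j,S}$ is feasible in step 1, the population gradient at $\hat b_{j,S}$ is at most twice this bound. By Lemma 3, $\|\hat b_{j,S}-\tilde b_{j,S}\|_\infty<\tau/2$ for all $(j,S)$ once $n\ge C\log p/\tau^2$.

For each compatible $\pi$, the graph $\hat G_\pi$ is then the graph of its representation. Its in-degrees and out-degrees are at most $\min(p,10\omega/\tau)\le k$, so $\pi$ is retained and its pair is exact.

Apply Lemma 1 conditionally on the first half, using part (b) for an order of a sparsest representation. That order scores within $2H$ of the best, and no incompatible order does. Step 4 therefore returns a sparsest graph. ∎

## Appendix C. The construction and the lower bounds

From here on $\omega$ is fixed, and constants may depend on it.

### C.1 Third differences and compensation

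On $[-1,1]$ we have $A''''\le-c$, and $A'''$ is odd. This gives the following fact, in which all arguments of $A$ lie in $[-1,1]$, as they do in every use below.

**(F)** For nonzero $b_1,b_2,b_3$, the function $t\mapsto\Delta_{b_1}\Delta_{b_2}\Delta_{b_3}A(t)$ is monotone with absolute slope at least $c|b_1b_2b_3|$. It vanishes only at $t=-(b_1+b_2+b_3)/2$.

**Lemma 6.** *Let $P$ be weakly coupled, let $q,q'\in S$ be distinct, and let $j\notin S$. For every affine function $\eta$ of $x_S$,*
$$
\mathbb E|\sigma(\lambda_{j,S})-\sigma(\eta)|\ge c\,\mathbb E\big|\partial_q\partial_{q'}\partial_j\log P(X_{S\cup\{j\}})\big| .
$$

*Proof.* The third difference equals $\partial_q\partial_{q'}(\lambda_{j,S}-\eta)$. On each square obtained by varying $(x_q,x_{q'})$, some corner has $|\lambda_{j,S}-\eta|$ at least a quarter of its magnitude. Every corner has conditional probability at least $c$. Since $|\lambda_{j,S}|\le2\omega$, the claim follows. ∎

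**Lemma 7.** *For every $\omega'>0$, every sufficiently small function $f$ on $\{0,1\}^9$ can be written as*
$$
f(x)=\mathrm{const}+\sum_{w=1}^{1022}A(b_w^\top x),
$$
*where all entries of all $b_w$ are nonzero and have magnitude below $\omega'$.*

*Proof.* Let $\varphi_T(b)$ be the coefficient of $\prod_{l\in T}x_l$ in the multilinear expansion of $A(b^\top x)$. Fix $l\in T$. At $b_l=0$ this coefficient vanishes, and its derivative in $b_l$ is $(\prod_{q\in T\setminus l}\Delta_{b_q})\sigma(0)$. This analytic function is not identically zero, because $\sigma$ is not a polynomial. So arbitrarily small vectors supported on $T$ realize every sufficiently small value of $\varphi_T$, with nonzero derivative.

Now induct over downward closed families of nonempty sets. The claim is that every sufficiently small function with monomials in the family is, up to a constant, a sum of one such term for each set. For the inductive step, take a maximal $T$. Match its coefficient with a vector so small that the inductive hypothesis applies to the remainder.

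Apply the claim to $f=0$ and all $511$ nonempty sets. Let $\Phi$ map $511$ unrestricted vectors to the nonconstant coefficients of the corresponding sum. We have found a small zero of $\Phi$ at which its Jacobian has a triangular invertible submatrix. Hence $\Phi$ is open near that zero.

The nearby parameters with no zero entry therefore map onto an open set $\mathcal O$ that is dense near $0$. For small $f$, the sets $\mathcal O$ and $f-\mathcal O$ intersect. So $f$ is a sum of two elements of $\mathcal O$. ∎

### C.2 One distribution with a DAG for every codeword

Gallager (1963) showed the following for all large multiples $N$ of $6$. There is a binary code $\mathcal C$ of length $N$ and minimum distance at least $cN$, defined by $N/2$ parity checks, with six bits in each check and three checks on each bit. Necessarily $|\mathcal C|\ge2^{N/2}$. We identify a check $a$ with its set of bits. Fix an integer $1\le k\le N$.

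We use the same letter for a node and its value. The nodes are:

- a *chain* $z_1,\dots,z_{2N}$, and *sources* $s_l,s_l'$ for $l\le N$;
- two *twins* $u_i^0,u_i^1$ for each bit $i$;
- for each check $a$, two nodes $y_a,y_a'$, a *gate* $t_a$, and a set $W_a$ of $1022$ *compensators*;
- a *helper* $h_{a\alpha}$ for each check $a$ and each of the $32$ even patterns $\alpha\in\{0,1\}^a$;
- three private *tags* for each chain node, each pair of twins and each gate, with sums $R(z_l)$, $R(i)$ and $R(t_a)$.

This makes $545N$ nodes. Take $N$ as large as possible and add isolated nodes to reach $p$.

Let $\beta>0$ be small, and define $\beta'\approx-\beta$ by $(1+e^\beta)(1+e^{\beta'})=4$. Lemma 7 supplies linear forms $\zeta_w=\sum_{i\in a}b_{wi}u_i+\zeta_w^0(y_a,y_a',t_a)$, each with nine nonzero coefficients, such that
$$
\sum_{w\in W_a}A(\zeta_w)=A\Big(\beta\sum_{i\in a}u_i+\beta y_a+\beta'y_a'\Big)-A\Big(\beta\sum_{i\in a}u_i\Big)+\mathrm{const}. \tag{8}
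$$
We use the same coefficients for every check. These coefficients, $\beta$ and $\beta'$ are all below $\omega/10^4$ in magnitude. Let $\iota>0$ be a constant smaller than all their magnitudes, to be fixed in Lemma 8.

Let $W(i)=\bigcup_{a\ni i}W_a$, and let $L_i=\{i,\dots,i+k-1\}$ modulo $N$. Define
$$
\begin{aligned}
\rho_i&=\beta(z_{N+i}+R(i))+\frac{2\iota}k\sum_{l\in L_i}(s_l+s_l'),&\quad\xi_i&=\rho_i+\sum_{w\in W(i)}b_{wi}w,\\
\theta_a&=\beta(y_a+y_a'+R(t_a)),&\eta_{a\alpha}&=\beta\sum_{i\in a}u_i^{\alpha_i}+\beta y_a+\beta'y_a'.
\end{aligned}
$$
For a codeword $\chi$, call $u_i=u_i^{\chi_i}$ the *early* twin and the other twin *late*. Write $h_a=h_{a,\chi|_a}$. The logistic DAG $G_\chi$ has the following logits.

| Node | Logit |
|---|---|
| sources, tags, isolated nodes | $0$ |
| $z_l$ | $\beta(z_{l-1}+R(z_l)+s_l+s_l')$, omitting undefined terms |
| early twin $u_i$ | $\rho_i$ |
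| $h_a$ | $\beta\sum_{i\in a}u_i$ |
| $y_a$ and $y_a'$ | $\beta h_a$ and $\beta'h_a$ |
| $t_a$ | $\theta_a$ |
| $w\in W_a$ | $\zeta_w$, evaluated at the early twins |
| late twin of $i$ | $\xi_i$ |
| other helpers $h_{a\alpha}$ | $\eta_{a\alpha}$ |

Apart from source-to-twin edges, all in-degrees and out-degrees are below $4000$. The source-to-twin edges contribute at most $4\iota$ to any row or column sum. So the law of $G_\chi$ is weakly coupled.

By the choice of $\beta'$, the log conditional probabilities of $h_a,y_a,y_a'$ add up to
$$
h_a\eta_{a,\chi|_a}-A\Big(\beta\sum_{i\in a}u_i\Big)-\log4 .
$$
Using (8), the log density of $G_\chi$ is a constant, plus the chain terms, plus $\sum_iV_i+\sum_aF_a$, where
$$
\begin{aligned}
V_i&=(u_i^0+u_i^1)\xi_i-A(\xi_i)-A(\rho_i),\\
F_a&=t_a\theta_a-A(\theta_a)+\sum_{w\in W_a}w\zeta_w^0+\sum_\alpha\big[h_{a\alpha}\eta_{a\alpha}-A(\eta_{a\alpha})\big].
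\end{aligned} \tag{9}
$$
This does not depend on $\chi$. All the DAGs $G_\chi$ thus represent one law $P_0$.

### C.3 No other order comes close

**Lemma 8.** *For small enough $\iota$ there is $c_0>0$, independent of $N$ and $k$, with the following property. If $\pi$ is not a topological order of any $G_\chi$, then $\mathrm{TV}(P_0,P_B)\ge c_0$ for all $B\sim\pi$.*

*Proof.* Delete the nodes from last to first in $\pi$, marginalizing each one. A *witness* is a nonzero third difference of the current log marginal that involves the node about to be deleted. We find a witness for every order in the statement. In evaluating it we first drop the source terms of $\rho_i$, and we restore them at the end.

*The chain.* Suppose a parent of $z_l$ is the first to be deleted among $z_l$ and its parents. Take that parent and two other tags of $z_l$. The tags occur in only one factor, so the third difference at the zero configuration is $-\Delta_\beta^3A(0)\ne0$. We may therefore assume that each chain node is deleted before its parents. In particular, $z_{N+1},\dots,z_{2N}$ are deleted before any source.

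*Regular deletions.* Call a deletion regular if it removes:

1. a helper;
2. the first of two twins, when no remaining helper's $\eta_{a\alpha}$ involves it;
3. a node of $W_a$, when every bit of $a$ has lost a twin;
4. $t_a$, when $W_a$ is gone;
5. $y_a$ or $y_a'$, when $t_a$ is gone and a helper of $a$ remains;
6. the second twin of $i$, when all helpers, compensators, gates and $y$-nodes of the checks containing $i$ are gone;
7. any other type of node, when its children are gone.

After a sequence of regular deletions, the terms in (9) have changed as follows.

- Deleting the first twin leaves $V_i=u_i\xi_i-A(\rho_i)$, where $u_i$ now denotes the remaining twin.
- While $t_a$ remains, deleting a helper removes its bracket from $F_a$.
- Deleting $w$ replaces the terms $w\zeta_w$ by $A(\zeta_w)$.
- Once $W_a$ is gone, (8) applies, and $t_a$ sums out. By rule 2, the only helper that can remain is the one matching the remaining twins.
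- From then on, $F_a$ is, up to a constant, the log probability of the remaining members of $(h_a,y_a,y_a')$ given the twins, under the table above.
- Rules 5–7 remove normalized conditional probabilities.

Suppose all deletions are regular, and let $u_i^{\chi_i}$ be the twin deleted second. Rule 5 forces the helper $h_{a,\chi|_a}$ to exist for every $a$, so $\chi\in\mathcal C$. The rules also show that every node of $G_\chi$ is deleted before its parents. For a helper other than $h_a$, this holds because rule 2 deletes it before each late twin it involves, hence before $W_a$. So $\pi$ is topological for $G_\chi$.

Otherwise, the first irregular deletion falls under one of five cases.

*Case 1: a tag, chain node or $y$-node is deleted while a twin or gate that is its child remains.* Use the deleted node and two other tags of that child. At the zero configuration, the third difference is $-\Delta_\beta^3A(0)$ or twice that. A source cannot be the first irregular deletion, by the ordering of the chain.

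*Case 2: $w\in W(i)$ is deleted while both twins of $i$ remain.* Use $w$ and two tags of $i$. Only $-A(\xi_i)$ contributes. By (F), its third difference is nonzero for at least one value of the third tag.

*Case 3: a first twin is deleted while helpers of a check $a$ still involve it.* All of $W_a$ remains, hence so do $y_a$ and $y_a'$. Use the twin, $y_a$ and $y_a'$. At the zero configuration, each such helper contributes the same number $-\Delta_\beta^2\Delta_{\beta'}A(0)$. It is nonzero because $2\beta+\beta'\ne0$.

*Case 4: a check $a$ retains a $y$-node but no helper or compensator, and one of its $y$-nodes or second twins is deleted.* Apart from the gate's factor, the part of $F_a$ involving the $y$-nodes is
$$
A\Big(\beta\sum_{i\in a}u_i+\text{remaining $y$-terms}+\mathrm{const}\Big).
$$
Use two twins and one $y$-node, including the deleted node. By (F), the third difference is nonzero for at least one value of a third twin.

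*Case 5: $v=t_a$ is deleted while part of $W_a$ remains, or a second twin $v$ is deleted while one of its checks retains a compensator or helper.* The terms involving $v$ or its tags have the form
$$
v(\theta+\psi)-A(\theta),\qquad\psi=b\,x_0+\psi',\quad b\ne0 .
$$
Here $\theta$ is $\theta_a$ or $\rho_i$. The node $x_0$ is a remaining compensator or, if there is none, the remaining helper. The function $\psi$ depends on boundedly many nodes and on no tag of $v$. Neither $\theta$ nor $\psi'$ depends on $x_0$.

After $v$ is deleted, its tags occur only in $\Theta=A(\theta+\psi)-A(\theta)$. This stays true until we delete the first node $q$ on which $\theta$ or $\psi$ depends. By the ordering of the chain, $q$ is not a source. Take the third difference of $\Theta$ in $q$ and two tags other than $q$.

If $q=x_0$, this difference changes with the third tag by (F), so it is nonzero somewhere. If $q\ne x_0$, it equals
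$$
\Delta_\delta\Delta_\beta^2A(\,\cdot+bx_0)-\Delta_{\delta_0}\Delta_\beta^2A(\cdot),\qquad\delta_0=\partial_q\theta\in\{0,\beta\},\quad\delta=\delta_0+\partial_q\psi .
$$
If $\delta\ne0$ at some configuration, the first term there changes with $x_0$ and the second does not. If $\delta\equiv0$, then $\delta_0=\beta$, because $\theta$ or $\psi$ depends on $q$. The second term is then nonzero at the zero configuration. In every case we have a witness.

*Uniformity.* Up to relabelling, each witness belongs to a finite list of functions of boundedly many bits. This list does not depend on $N$, $k$ or $\iota$. So each witness has magnitude at least a constant $\gamma>0$ on an event that fixes boundedly many coordinates. Such an event has probability at least $c$.

Restoring the source terms shifts at most sixteen arguments of $A$, each by at most $4\iota$. For $\iota\le\gamma/128$, the magnitude remains at least $\gamma/2$.

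Let $j$ be the node being deleted at the witness. For $B\sim\pi$, Lemma 6 gives
$$
c\le\mathbb E_{P_0}\big|P_0(X_j=1\mid X_{S_j})-P_B(X_j=1\mid X_{S_j})\big|\le4\,\mathrm{TV}(P_0,P_B).\qquad∎
$$

**Proof of Theorem 1.** Take $k=1$. By Lemma 8, the representations of $P_0$ are exactly the $G_\chi$. Pinsker's inequality gives $g(P_0)\ge2c_0^2$, and all nonzero weights have magnitude at least $\iota$. Two codewords differ in at least $cN$ bits. For each such bit $i$, the edges between its twins and $W(i)$ are reversed. ∎

### C.4 Selecting one codeword

Let $\varepsilon\sqrt N\le\iota$. Choose $v_{il}\in\{\pm\varepsilon/\sqrt k\}$ and put
$$
d_i=\sum_{l\in L_i}v_{il}(s_l-s_l').
$$
Define $P_{\chi,v}$ from $G_\chi$ by changing the logit of each late twin from $\xi_i$ to $\xi_i+d_i$. The graph is unchanged, and the source-to-twin weights stay in $[\iota/k,3\iota/k]$. The law remains weakly coupled. Moreover,
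$$
\frac{P_{\chi,v}}{P_0}=\prod_iQ_i,\qquad Q_i=\exp\{u_i^{1-\chi_i}d_i-A(\xi_i+d_i)+A(\xi_i)\}. \tag{10}
$$

**Lemma 9.** *If $N\varepsilon^2$ is below a small constant, then $P_{\chi,v}$ has exactly one representation. It satisfies $\tau(P_{\chi,v})\ge\iota/k$ and $g(P_{\chi,v})\ge c_2N\varepsilon^2$ for an absolute $c_2>0$.*

*Proof.* We have $\mathrm{KL}(P_{\chi,v}\|P_0)\le\sum_i\mathbb Ed_i^2/8=N\varepsilon^2/16$. Hence $\mathrm{TV}(P_{\chi,v},P_0)\le c_0/2$. By Lemma 8 and Pinsker's inequality, any order that follows no codeword graph has gap at least $c_0^2/2$.

Now let $\pi$ follow $G_{\chi'}$ with $\chi'\ne\chi$, and take a bit $i$ on which the codewords differ. Let $w$ be the last node of $W(i)$ in $\pi$, and put $S=S_w\cup\{w\}$. This set contains every variable in $Q_i$. By (10),
$$
P_{\chi,v}(x_S)=P_0(x_S)\,Q_i\;\mathbb E_{P_0}\Big[\prod_{i'\ne i}Q_{i'}\,\Big|\,x_S\Big].
$$
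The last factor does not depend on the tags of $i$. Indeed, their only child outside $S$ is the late twin of $i$ in $G_{\chi'}$. Neither that twin nor its descendants, which are helpers, occur in any $Q_{i'}$ with $i'\ne i$.

Take the third difference of the logarithm in $w$ and two tags of $i$. The factor $P_0(x_S)$ contributes zero because $\pi$ is compatible with $P_0$. By (F), the factor $Q_i$ contributes at least $c|d_i|$ in magnitude. The sources are independent fair bits, so Khintchine's inequality gives $\mathbb E|d_i|\ge c\varepsilon$.

By Lemma 6 and Pinsker's inequality, node $w$ contributes at least $c\varepsilon^2$ to the chain rule for $\mathrm{KL}(P_{\chi,v}\|P_B)$, for every $B\sim\pi$. There are at least $cN$ differing bits, and each $w$ serves at most six of them. The gap of $\pi$ is therefore at least $cN\varepsilon^2$.

The only orders left are those of $G_\chi$, and they all give the same representation. ∎

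### C.5 The lower bounds in Theorems 2 and 3

Set $\varepsilon^2=g/(c_2N)$. For $g\le g_0$, Lemma 9 places every $P_{\chi,v}$ in $\mathcal P(p,g,\iota/k)$. Draw $\chi$ uniformly from $\mathcal C$, and draw the signs of $v$ independently and uniformly. Any compatible order reveals $\chi$, because the early twin precedes the late twin. The graph reveals $\chi$ as well.

Let $\bar P_\chi$ be the law of $n$ observations given $\chi$. By (10), its density with respect to $P_0^n$ is $\prod_i\bar Q_i$, where
$$
\bar Q_i=\mathbb E_{v_i}\prod_{m=1}^nQ_i(X^m).
$$
No late twin is an ancestor of another. So the marginal of late twin $i$ and its parents has density $\bar Q_i$. Jensen's inequality gives
$$
\mathrm{KL}(\bar P_\chi\|P_0^n)\le\sum_i\log\mathbb E_{P_0^n}\bar Q_i^2 .
$$

Take independent sign vectors $v_i,v_i'$, with corresponding $d_i,d_i'$ and $Q_i,Q_i'$. Then
$$
\begin{aligned}
\mathbb E_{P_0}Q_iQ_i'&=1+\mathbb E\,\frac{\{\sigma(\xi_i+d_i)-\sigma(\xi_i)\}\{\sigma(\xi_i+d_i')-\sigma(\xi_i)\}}{\sigma'(\xi_i)}\\
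&\le1+\mathbb E[\sigma'(\xi_i)d_id_i']+C\varepsilon^3 .
\end{aligned}
$$
Exchanging $s_l$ with $s_l'$ preserves both $P_0$ and $\xi_i$. The middle term thus equals $\sum_lM_lv_{il}v_{il}'$ with $0\le M_l\le1/8$. Averaging over the signs gives
$$
\mathbb E_{P_0^n}\bar Q_i^2\le e^{Cn\varepsilon^3}\prod_{l\in L_i}\cosh\frac{nM_l\varepsilon^2}k\le\exp\Big(Cn\varepsilon^3+\frac{n^2\varepsilon^4}k\Big).
$$

Suppose $n\varepsilon^2\le c_3\sqrt k$ for a small constant $c_3$. Since $\varepsilon\sqrt k\le1$, the mutual information between $\chi$ and the sample is at most $Cc_3N$. As $\log|\mathcal C|\ge(N/2)\log2$, Fano's inequality bounds the probability of recovering $\chi$ by $1/2$ for large $N$. Every successful estimator therefore needs
$$
n\ge c\,p\sqrt k/g .
$$
Taking $k=N$ proves the lower bound in Theorem 2. Taking $k=\min(N,\lfloor\iota/\tau\rfloor)$, with $\tau_0\le\iota$, gives the first term in Theorem 3.

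For the second term, use only a tagged chain of length $\lfloor p/4\rfloor$ and isolated nodes. The chain argument in Lemma 8 shows that every law following a non-topological order is at total variation distance at least $c$ from this chain. Add one edge $z_1\to z_l$ of weight $\tau$, where $l\ge3$. This preserves the topological orders and changes the law by at most $\tau^2/8$ in divergence.

For small $\tau_0$ and $g_0$, each of these $\lfloor p/4\rfloor-2$ laws belongs to $\mathcal P(p,g,\tau)$ and has a unique representation. Their graphs are distinct. Fano's inequality gives $n\ge c\log p/\tau^2$. ∎
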